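\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{A}
\theoremstyle{remark}
\newtheorem{observation}{Observation}

\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\Mo}{\mathcal{M}_o}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\sign}{sign}

\title{The Sample Complexity of Outlier-robust Sparse Regression\\ under a Loss Gap}
\author{Claude}
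\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-sparse regression in $\real^p$ when an adversary adds outliers with arbitrary predictors and with squared loss at least $\rho$ at the true parameter. The goal is to identify clean samples, estimate the parameter and recover its support. Barik and Honorio ask for order $k^3\log^2p$ clean samples and a gap $\rho$ that grows with $k\log p$. Let $\ell=k\log(ep/k)$ and let $\sigma_e$ be the noise level. We show that order $\ell+\sigma_e^2\ell^2/\rho$ clean samples suffice as soon as $\rho$ is a large constant multiple of $\sigma_e^2$. The number of outliers may be a small constant fraction of the data, or arbitrary when the parameter is small relative to $\sqrt\rho$. The estimation error is the minimax rate for clean data. We prove that the term $\sigma_e^2\ell^2/\rho$ is necessary for every method, even with one outlier. A polynomial-time version of our method needs one further term, for which we give a nearly matching low-degree lower bound.
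\end{abstract}

\section{Introduction}

Sparse linear regression is well understood on clean data. Lasso finds the support of a $k$-sparse vector $\theta^*\in\real^p$ from about $k\log p$ samples \citep{wainwright2009}. With $r$ samples and noise level $\sigma_e$, the minimax error is of order $\sigma_e\sqrt{\ell/r}$ \citep{raskutti2011}, where throughout
\[
\ell=k\log(ep/k).
\]
Outliers that corrupt predictors as well as responses change this picture \citep{chen2013}. Polynomial-time estimators tolerate a small constant fraction $\epsilon$ of them \citep{balakrishnan2017,liu2020,sasai2022,liunovikov2024}, but their error does not vanish. For unknown covariance, \citet{liunovikov2024} obtain error $O(\sigma_e\sqrt\epsilon)$ from $\widetilde O(k^2/\epsilon)$ samples and $O(\sigma_e\epsilon^{3/4})$ from $\widetilde O(k^4/\epsilon^3)$ samples. Without further assumptions an error of order $\sigma_e\epsilon$ is unavoidable \citep{gao2020}. The consistent estimators of \citet{dorsi2021} and \citet{dgkpx2026} need uncorrupted predictors. \citet{insolia2022} detect outliers and select variables by mixed-integer programming, under a separation condition on the contaminated design.

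\citet{barik2023} assume instead that outliers fit $\theta^*$ worse than clean samples do, by a margin $\rho$. Their main theorem (Theorem~4.3) states that an invex relaxation selects $m$ clean samples, recovers the support, and has error of order $(2+M)\sigma_e\sqrt{k\log p/m}$. Here $M\ge\|\theta^*\|_1$ and $m\gtrsim k^3\log^2p$. The proof of their Lemma~4.6 also requires $\rho\gtrsim(2+M)^2\sigma_e^2k\log p$ and a bound on the predictors of the outliers. They leave open the range between $k\log p$ and $k^3\log^2p$ samples, and they give no running time guarantee.

We determine the sample complexity of this problem, using a different method. Three observations guide the analysis.

\begin{observation}
An outlier with a small residual at an estimate $\theta$ must have a projection of order $\sqrt\rho$ on $\theta-\theta^*$. If the retained samples have bounded second moments in sparse directions, such outliers form a fraction $O(\|\theta-\theta^*\|_2^2/\rho)$ of them, however many were inserted.
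\end{observation}
\begin{observation}
The bias caused by that fraction is proportional to the current error. It therefore shrinks as the estimate improves.
\end{observation}
\begin{observation}
A typical Gaussian predictor has projection $\sqrt\ell$ on some sparse unit vector, and $\theta^*$ is known only to accuracy $\sigma_e\sqrt{\ell/r}$. When the product of these numbers exceeds $\sqrt\rho$, an outlier can look exactly like a clean sample.
\end{observation}

\paragraph{Contributions.} Let $\|\theta^*\|_2\le R$, let there be at most $\epsilon$ outliers per clean sample, and put $\epsilon_0=\min\{\epsilon,R/\sqrt\rho\}$. We need $\epsilon_0$ and $\sigma_e^2/\rho$ to be below a constant.
\begin{enumerate}
\item We give a polynomial-time method that identifies clean samples, attains error $O(\sigma_e\sqrt{\ell/r})$ and recovers the signed support from order
\[
\ell+\sigma_e^2\ell^2/\rho+\epsilon_0^2k\ell
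\]
clean samples (Theorem~\ref{thm:main}). This is always $O(k^2\log^2p)$. For $\sigma_e$ of order one it is $O(\ell)$ at the gap used by \citet{barik2023}. The predictors of the outliers are unrestricted, and mutual incoherence is not needed.
\item Without a limit on running time, the third term disappears. The second term is necessary for every method, logarithms included (Theorem~\ref{thm:lower}).
\item We give a low-degree lower bound that matches the third term up to logarithmic factors (Proposition~\ref{prop:lowdeg}).
\end{enumerate}
To our knowledge, neither the lower bound of Theorem~\ref{thm:lower} nor the clean-data rate in polynomial time was known in this model.

\section{Data generative process}

We use the model of \citet{barik2023}, with a weaker condition on the outliers. The loss of a sample is $f(X_i,y_i,\theta)=(y_i-\inner{X_i}{\theta})^2$. The $n$ observed indices split into unknown sets $\Mc$ and $\Mo$, with $|\Mc|=r$.

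\paragraph{Clean model.} The samples in $\Mc$ are i.i.d.\ with
\[
y_i=\inner{X_i}{\theta^*}+e_i,\qquad \|\theta^*\|_0=k,\qquad \|\theta^*\|_2\le R .
\]
The support of $\theta^*$ is $S$. The predictor is a sub-Gaussian vector, scaled so that $\E\exp\inner{X_i}{u}\le\exp(\|u\|_2^2/2)$ for all $u$. It is therefore centered, and its unknown covariance satisfies $\Sigma\preceq I$. The noise is independent of $X_i$ and satisfies $\E\exp(te_i)\le\exp(\sigma_e^2t^2/2)$ for some $\sigma_e>0$. It need not be symmetric.

\paragraph{$\rho$-Outlier model.} An adversary sees $\theta^*$ and all clean samples, adds at most $\epsilon r$ samples, and reorders the data. We allow $\epsilon>1$.

\begin{definition}\label{def:outlier}
The added samples are $\rho$-outliers if $f(X_i,y_i,\theta^*)\ge\rho$ for all $i\in\Mo$.
\end{definition}

\citet{barik2023} require the stronger condition
\begin{equation}\label{eq:stronggap}
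f(X_i,y_i,\theta^*)\ge\rho+\max_{j\in\Mc}f(X_j,y_j,\theta^*)\qquad(i\in\Mo).
\end{equation}
Our upper bounds use only Definition~\ref{def:outlier}. The instances in our lower bounds satisfy \eqref{eq:stronggap}.

\paragraph{Notation.} We have $\ell\ge\max\{k,\log(ep)\}$. The map $H_q$ keeps the $q$ entries of largest magnitude and sets the others to zero; it is the identity if $q\ge p$. We write $\|x\|_{(q)}=\|H_q(x)\|_2$ and $\|U\|_{\max}=\max_{j,l}|U_{jl}|$. The empirical covariance of the clean samples is $\hS=\frac1r\sum_{i\in\Mc}X_iX_i^T$.

\section{Semidefinite relaxation}

The method takes as input $k,\sigma_e,R,\rho$, a lower bound $m\le r$, and the eigenvalue bound $\alpha\in(0,1]$ of assumption A~\ref{ass:eig} below. It does not use $r$, $\epsilon$ or $\Sigma$. The constants $K,C_1,\dots,C_5$ depend only on $\alpha$ and are fixed in the appendix. Put
\[
s=\lceil2500k/\alpha^2\rceil,\qquad B=C_2\bigl(1+\sqrt{k\ell/m}\bigr).
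\]
Given an estimate $\theta$ and a scale $\tau$, let $z_i=y_i-\inner{X_i}{\theta}$. We choose sample weights $b\in[0,1]^n$ and a symmetric matrix $U$ by the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\max_{b,U}& W=\sum_{i=1}^n b_i\\[3pt]
\text{such that}& b_i=0\ \text{ whenever }|z_i|>2\tau,\\[3pt]
&\sum_{i=1}^n b_iX_iX_i^T\preceq BW\,I+U,\qquad \|U\|_{\max}\le BW/(3s).
\end{array}
\end{equation}
The budget $BW$ scales with the selected weight, so $r$ need not be known.

\begin{lemma}\label{lem:cert}
Every feasible point of \eqref{eq:sdp} satisfies
\begin{equation}\label{eq:cert}
\sum_{i=1}^n b_i\inner{X_i}{u}^2\le2BW\|u\|_2^2\qquad\text{for all $3s$-sparse }u.
\end{equation}
\end{lemma}
\begin{proof}
We have $u^TUu\le\|U\|_{\max}\|u\|_1^2\le BW\|u\|_2^2$.
\end{proof}

Any feasible point with value within $1$ of the optimum will do. The matrix constraints of that point are used only through \eqref{eq:cert}, so violating them by a constant factor changes only constants. The \emph{exhaustive variant} of the method imposes \eqref{eq:cert} directly, with $B=2$, in place of the matrix constraints. We do not claim that this variant is efficient.

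We use the score
\[
\psi_\tau(z)=\sign(z)\min\{|z|,(2\tau-|z|)_+\}.
\]
It is $1$-Lipschitz, equals $z$ on $[-\tau,\tau]$, vanishes outside $[-2\tau,2\tau]$, and satisfies $|\psi_\tau(z)|\le\min\{|z|,\tau\}$.

\paragraph{Algorithm 1.} Start from $\theta=0$ and $D=R$.
\begin{enumerate}
\item Set $\tau=K\max\{\sigma_e,D\}$, solve \eqref{eq:sdp}, and put $\delta=C_4\sigma_e\sqrt{\ell/W}$.
\item If $D>\delta$, make the following update and return to step 1:
\begin{equation}\label{eq:update}
\theta\leftarrow H_s\Bigl(\theta+\frac1{3W}\sum_{i=1}^n b_i\psi_\tau(z_i)X_i\Bigr),\qquad D\leftarrow(1-\alpha/48)D.
\end{equation}
\item Otherwise output $\widehat\theta=H_k(\theta)$ and
$\widehat J=\{i:\ \delta\|X_i\|_{(3s)}\le\sqrt\rho/4,\ |z_i|\le\sqrt\rho/2\}$.
\end{enumerate}
Since $W\le n$, there are $O(\alpha^{-1}\log(2+R\sqrt n/\sigma_e))$ rounds. Each solves one semidefinite program of polynomial size.

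Several ingredients come from earlier work. The matrix constraints are a dual form of the sparse PCA relaxation of \citet{daspremont2007}, which \citet{balakrishnan2017} used to weight samples. Filtering predictors before a robust fit appears in \citet{pensia2020} and \citet{sasai2022}. Hard thresholding at an inflated sparsity level is analyzed by \citet{jain2014}, and with robust gradients by \citet{liu2020}. Redescending scores are classical \citep{hampel1986}, and \citet{shen2019} analyze iterated trimming in noiseless mixed regression. Our addition is to combine the loss gap with \eqref{eq:cert}, which makes the effective contamination shrink with the error.

\paragraph{Limitations.} Some restriction on $\epsilon_0=\min\{\epsilon,R/\sqrt\rho\}$ is needed in any theorem of this kind. Take independent random signs as predictors, no noise, and $\theta^*=\pm(\sqrt\rho/2,0,\dots,0)$. Let the adversary add $r$ samples from the model with parameter $-\theta^*$. Then \eqref{eq:stronggap} holds and $\epsilon_0=1/2$, yet the shuffled data have the same law for both signs. \citet{barik2023} point out a similar obstruction.

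\section{Estimation and support recovery}

We make one assumption on the covariance. It holds, for example, if $\Sigma\succeq\alpha I$.

\begin{assumption}\label{ass:eig}
$u^T\Sigma u\ge\alpha\|u\|_2^2$ for every $3s$-sparse vector $u$.
\end{assumption}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\alpha$, with the following property. Assume A~\ref{ass:eig}, $\rho\ge C\sigma_e^2$, $\epsilon_0\le1/C$ and
\begin{equation}\label{eq:samples}
r\ge m\ge C\Bigl(\ell+\frac{\sigma_e^2\ell^2}{\rho}+\epsilon_0^2k\ell\Bigr).
\end{equation}
Then with probability at least $1-1/p$ over the clean samples, the following hold for every choice of at most $\epsilon r$ $\rho$-outliers.
\begin{enumerate}
\item $\widehat J\subseteq\Mc$, and $\widehat J$ contains every clean sample with $|e_i|\le\sqrt\rho/4$. Moreover $|\widehat J|\ge0.99r$.
\item $\|\widehat\theta-\theta^*\|_2\le C\sigma_e\sqrt{\ell/r}$. If $\min_{j\in S}|\theta^*_j|\ge C\sigma_e\sqrt{\ell/r}$, then $\sign(\widehat\theta)=\sign(\theta^*)$.
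\item If $\rho\ge16\max_{i\in\Mc}e_i^2$, then $\widehat J=\Mc$. In that case the polynomial-time refinement of Section~\ref{sec:refine} recovers $\sign(\theta^*)$ whenever $\min_{j\in S}|\theta_j^*|\ge C\sigma_e\sqrt{\log(ep)/r}$.
\end{enumerate}
For the exhaustive variant, the last term of \eqref{eq:samples} can be dropped. Statement 2 alone needs only $m\ge C(\ell+k\ell\sigma_e^2/\rho+\epsilon_0^2k\ell)$ for Algorithm 1, and only $m\ge C\ell$ for the exhaustive variant.
\end{theorem}

The extra condition in statement 3 holds with probability at least $1-1/p$ if $\rho\ge32\sigma_e^2\log(2rp)$. Once $\widehat J=\Mc$, any estimator run on $\widehat J$ keeps its clean-data guarantees. This includes the lasso guarantee of \citet{wainwright2009} against false inclusions for incoherent Gaussian designs.

\citet{barik2023} assume an eigenvalue bound on $S$ together with mutual incoherence. Neither their assumptions nor A~\ref{ass:eig} imply the other. For very large gaps, however, selection needs no assumption on $\Sigma$. Suppose $\|\theta^*\|_1\le M$ and $\sqrt\rho$ is a large multiple of $(M+\sigma_e)\sqrt{\log(2rp)}$. Then H\"older's inequality and a union bound give, with probability at least $1-1/p$,
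\[
\{i:\ M\|X_i\|_\infty\le\sqrt\rho/4,\ |y_i|\le\sqrt\rho/2\}=\Mc .
\]
This covers their range of $\rho$ when $\sigma_e$ is of order one, $k$ is large and $\log r=O(\log p)$.

We now prove Theorem~\ref{thm:main}, deferring the lemmas to Appendix~\ref{app:proofs}. Randomness enters only through Lemma~\ref{lem:good}, which gives an event on the clean samples of probability at least $1-1/p$. We work on that event. Put $\eta=\alpha/240$, and let $\calU$ be the set of $3s$-sparse unit vectors. Since $k\le\ell$, each version of the sample size condition implies, for $C$ large,
\begin{equation}\label{eq:cond}
r\ge C\ell,\qquad B\max\{\sigma_e/\sqrt\rho,\ \epsilon_0\}\le c_1:=\frac{\eta^2}{8K^2}.
\end{equation}

\subsection{Weight of the outliers}

Consider a round that starts with an $s$-sparse $\theta$ such that $\Delta=\theta-\theta^*$ satisfies $\|\Delta\|_2\le D\le R$. Write $W_o=\sum_{i\in\Mo}b_i$ and $G=\{i\in\Mc:|z_i|\le2\tau\}$. The first lemma bounds both the outlier weight that is kept and the clean weight that is lost.

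\begin{lemma}\label{lem:weights}
In such a round,
\[
\frac r2\le W\le2r,\qquad \tau\sqrt{BW_o/W}\le\eta D,\qquad \sum_{i\in G}(1-b_i)\le W_o+1 .
\]
\end{lemma}

\subsection{Contraction}

Let $g=\frac1r\sum_{i=1}^nb_i\psi_\tau(z_i)X_i$. This vector is close to $-\hS\Delta$, the least squares descent direction on noiseless clean data.

\begin{lemma}\label{lem:grad}
In such a round, $\|g+\hS\Delta\|_{(3s)}\le13\eta D+(C_1+2K)\sigma_e\sqrt{\ell/r}$.
\end{lemma}

The bound has no term that depends on $\epsilon$. The error therefore decreases until it reaches the clean-data rate.

\begin{lemma}\label{lem:contract}
If also $D>\delta$, the vector produced by \eqref{eq:update} is within $(1-\alpha/48)D$ of $\theta^*$.
\end{lemma}

\subsection{Assembling the solution}

Initially $\|\theta-\theta^*\|_2\le R=D$, and Lemma~\ref{lem:contract} preserves the inequality $\|\theta-\theta^*\|_2\le D$. At termination, Lemma~\ref{lem:weights} gives
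\begin{equation}\label{eq:final}
\|\theta-\theta^*\|_2\le\delta\le C_4\sigma_e\sqrt{2\ell/r}.
\end{equation}
Since $H_k(\theta)$ is a closest $k$-sparse vector to $\theta$, we get $\|\widehat\theta-\theta^*\|_2\le2\delta$. If $\min_{j\in S}|\theta_j^*|>2\delta$, the $k$ largest entries of $\theta$ are those in $S$, and their signs are correct. This proves statement 2, using only \eqref{eq:cond}.

The vector $\theta-\theta^*$ is $3s$-sparse. So every sample with $\delta\|X_i\|_{(3s)}\le\sqrt\rho/4$ satisfies $|\inner{X_i}{\theta-\theta^*}|\le\sqrt\rho/4$. Each $i\in\widehat J$ then has $|y_i-\inner{X_i}{\theta^*}|\le3\sqrt\rho/4$, and is clean.

Conversely, \eqref{eq:final} and property (E5) of Lemma~\ref{lem:good} give, for every clean sample,
\[
\frac{\delta^2\|X_i\|_{(3s)}^2}{\rho}\le2C_3C_4^2\Bigl(\frac{\sigma_e^2\ell^2}{\rho r}+\sqrt{\frac{\sigma_e^2\ell^2}{\rho r}}\sqrt{\frac{\sigma_e^2}{\rho}}\,\frac{\log r}{\sqrt r}\Bigr)\le\frac{4C_3C_4^2}{C}\le\frac1{16}.
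\]
Hence every clean sample with $|e_i|\le\sqrt\rho/4$ lies in $\widehat J$. By (E3), at most $64\sigma_e^2r/\rho\le0.01r$ clean samples have larger noise. This proves statement 1 and the first claim of statement 3.

\subsection{Support recovery for small coefficients}\label{sec:refine}

Suppose $\widehat J=\Mc$, so that $r$ is known. Put $\lambda=C_5\sigma_e\sqrt{\log(ep)/r}$ and $A=1+48/\alpha$. Let $\mathcal T$ set to zero the entries of magnitude at most $A\lambda$. Starting from $\widehat\theta$, iterate
\begin{equation}\label{eq:refine}
\theta\leftarrow H_s\Bigl(\mathcal T\Bigl(\theta+\frac2{3r}\sum_{i\in\widehat J}(y_i-\inner{X_i}{\theta})X_i\Bigr)\Bigr).
\end{equation}
This is a clean-data step, in the spirit of the multi-stage methods of \citet{zhang2013} and \citet{ndaoud2020}.

\begin{lemma}\label{lem:refine}
If $\min_{j\in S}|\theta_j^*|\ge(A^2+1)\lambda$, then $\|\theta-\theta^*\|_\infty\le2\lambda$ after $O(\log2k)$ steps of \eqref{eq:refine}. The implied constant depends only on $\alpha$.
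\end{lemma}

As $A^2+1>4$, it follows that $\sign(H_k(\theta))=\sign(\theta^*)$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Choosing $m$}

Any $m$ that satisfies \eqref{eq:samples} may be used. It enters the algorithm only through $B$, and the error is governed by the true number $r$ of clean samples. The third term of \eqref{eq:samples} is dominated by the other two if $\rho\asymp\sigma_e^2$, if $R\lesssim\sigma_e$, or if $\rho\gtrsim kR^2$. In each of these cases the polynomial-time method needs only order $\ell+\sigma_e^2\ell^2/\rho$ samples.

\section{Lower bounds}

The first term of \eqref{eq:samples} is present without outliers: it is the sample size at which the minimax error falls to the noise level \citep{raskutti2011}. The second term is the price of identifying clean samples.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C'>0$ with the following property. Let $\ell\ge C'$, $\rho\ge\sigma_e^2$, $n=r+1$ and
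\[
1\le m\le r\le c\,\sigma_e^2\ell^2/\rho .
\]
For every rule, possibly randomized, that selects a set $\widehat J$ of samples, there is an instance on which
\[
\prob\bigl(\widehat J\subseteq\Mc\text{ and }|\widehat J|\ge m\bigr)\le1-\frac mn+\frac1{20}.
\]
The instance has $N(0,I)$ predictors, noise bounded by $\sigma_e$, $\|\theta^*\|_2^2\le C'\rho/\ell$, and one outlier, which satisfies \eqref{eq:stronggap}.
\end{theorem}

Below this sample size, no rule can select half of the clean samples and avoid the outlier with probability $3/4$. In particular, order $\ell$ samples suffice for selection only if $\rho\gtrsim\sigma_e^2\ell$. Estimation behaves differently, since Theorem~\ref{thm:main} achieves it with order $\ell$ samples already at $\rho\asymp\sigma_e^2$.

The quadratic dependence on $k$ is not caused by small coefficients. Apply Theorem~\ref{thm:lower} with $p=k$ and add a fixed known vector to $\theta^*$. This shows that order $\sigma_e^2k^2/\rho$ samples are needed even when the support is known and the coefficients are large.

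We have just seen that the third term is not needed statistically. The next result is evidence that efficient methods need it. It adapts the hidden-direction construction of \citet{dks2017} to the loss gap. Barriers at $k^2$ samples without a gap appear in \citet{brennan2020} and \citet{liunovikov2024}.

\begin{proposition}\label{prop:lowdeg}
Let $p\ge k^2$ and $\epsilon_0\le1$. Let $Q$ be the law of $n$ independent samples from $N(0,I)\otimes N(0,R^2)$. There is a random noiseless instance $P$ with $N(0,I)$ clean predictors and $\|\theta^*\|_2=R$, in which each sample is independently an outlier with probability $\epsilon_0/4$ and \eqref{eq:stronggap} holds, with the following property. If
\[
\epsilon_0^2k\ge C'L\qquad\text{and}\qquad n\le c\,\epsilon_0^2k^2/L^2
\]
for suitable absolute constants, then $\E_PF\le2(\E_QF^2)^{1/2}$ for every polynomial $F$ of degree at most $L$ in the predictors. The coefficients of $F$ may be arbitrary square-integrable functions of the responses.
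\end{proposition}

An estimator with error at most $R/100$ would distinguish $P$ from $Q$ by checking residuals on held-out samples. For polylogarithmic $L$, the proposition matches the third term of \eqref{eq:samples} up to logarithmic factors. That term exceeds $\ell$ only when $\epsilon_0^2k>1$. As with other low-degree bounds \citep{kunisky2019}, this is not a proof of hardness for all polynomial-time algorithms.

\paragraph{Concluding remarks.} Under a loss gap, a constant fraction of outliers with arbitrary predictors does not change the order of the estimation error. Identifying the clean samples as well takes order $\ell+\sigma_e^2\ell^2/\rho$ of them. We have not optimized constants or run experiments. It remains open to find the largest admissible $\epsilon_0$, and to obtain the full theorem from an eigenvalue bound on $S$ and mutual incoherence alone.

\appendix

\section{Proofs of Theorems and Lemmas}\label{app:proofs}

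Properties (E1)--(E6) and the constants $\eta_1,C_1,C_2,C_3,C_5$ come from Lemma~\ref{lem:good}. We set $K=\sqrt{22/\eta_1}$ and $C_4=\sqrt2(C_1+2K)/\eta$. The constant $C$ of Theorem~\ref{thm:main} is chosen last.

\subsection{Proof of Lemma~\ref{lem:weights}}

For $i\in\Mc$ let $d_i=\inner{X_i}{\Delta}$, so that $z_i=e_i-d_i$. Define
\begin{equation}\label{eq:T}
T=\{i\in\Mc:\ |e_i|>K\sigma_e/2\ \text{ or }\ |d_i|>KD/2\}.
\end{equation}
By (E3), (E1) and Markov's inequality, $|T|\le(16+6)r/K^2=\eta_1r\le r/4$. Clean samples outside $T$ have $|z_i|\le\tau$, so $|G|\ge3r/4$.

The indicator of $G$ is feasible in \eqref{eq:sdp}. Indeed, (E4) and $|G|\ge r/2$ give
\[
\sum_{i\in G}X_iX_i^T\preceq r\hS\preceq B|G|\,I+U_0,\qquad\|U_0\|_{\max}\le B|G|/(3s).
\]
In the exhaustive variant, feasibility follows from (E1). Hence $W\ge|G|-1\ge r/2$. Since $W=W_o+\sum_{i\in G}b_i$, this also proves the third claim. For the second claim there are two cases.

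\emph{Case 1: $D\le\sigma_e$ or $\epsilon_0=R/\sqrt\rho$.} By \eqref{eq:cond} and $D\le R$, we have $\tau\le Kc_1\sqrt\rho/B\le\sqrt\rho/4$. An outlier with $b_i>0$ has $|z_i|\le2\tau$, so $|\inner{X_i}{\Delta}|\ge\sqrt\rho-2\tau\ge\sqrt\rho/2$. Applying \eqref{eq:cert} to $\Delta$ gives $W_o\rho/4\le2BWD^2$. Therefore
\[
\tau\sqrt{BW_o/W}\le\sqrt8\,B\tau D/\sqrt\rho\le\sqrt8Kc_1D\le\eta D .
\]

\emph{Case 2: $D>\sigma_e$ and $\epsilon_0=\epsilon$.} Now $\tau=KD$ and $W_o/W\le2\epsilon\le2c_1/B$. Therefore $\tau\sqrt{BW_o/W}\le KD\sqrt{2c_1}\le\eta D$.

Finally, $\tau\ge KD$ and $B\ge1$, so $W_o/W\le\eta^2/K^2\le1/2$. Thus $W\le2(W-W_o)\le2r$. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

For $i\in\Mc$ put $\xi_i=\psi_{K\sigma_e}(e_i)$ and $h_i=\psi_\tau(z_i)-\xi_i+d_i$. The score $\psi_\tau(z_i)$ vanishes on $\Mc\setminus G$. So for $u\in\calU$,
\begin{align*}
\inner{g+\hS\Delta}{u}={}&\frac1r\sum_{i\in\Mc}\xi_i\inner{X_i}{u}+\frac1r\sum_{i\in\Mc}h_i\inner{X_i}{u}\\
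&-\frac1r\sum_{i\in G}(1-b_i)\psi_\tau(z_i)\inner{X_i}{u}+\frac1r\sum_{i\in\Mo}b_i\psi_\tau(z_i)\inner{X_i}{u}.
\end{align*}
The first term is at most $C_1\sigma_e\sqrt{\ell/r}$ by (E3).

For the second term, note that $h_i=0$ outside the set $T$ of \eqref{eq:T}, because both scores are then in their linear range. If $D\le\sigma_e$, then $\tau=K\sigma_e$, and the Lipschitz property gives $|h_i|\le2|d_i|$. If $D>\sigma_e$, we use $|h_i|\le2|e_i|+2|d_i|$. In both cases (E1) and (E3) give $(\frac1r\sum_ih_i^2)^{1/2}\le7D$. By Cauchy--Schwarz on $T$ and (E2), the second term is at most $7\eta D$.

For the third term, Cauchy--Schwarz, (E1) and Lemma~\ref{lem:weights} give the bound
\[
\tau\sqrt{\frac{W_o+1}{r}}\sqrt{\frac32}\le\tau\sqrt{\frac{3W_o}{W}}+\frac{2K(\sigma_e+D)}{\sqrt r}\le(\sqrt3+1)\eta D+\frac{2K\sigma_e}{\sqrt r}.
\]
The last step uses $r\ge4K^2/\eta^2$, which follows from \eqref{eq:cond}.

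For the fourth term, Cauchy--Schwarz, \eqref{eq:cert} and Lemma~\ref{lem:weights} give the bound
\[
\frac\tau r\sqrt{W_o}\sqrt{2BW}=\frac Wr\,\tau\sqrt{2BW_o/W}\le2\sqrt2\,\eta D .
\]
Since $7+\sqrt3+1+2\sqrt2<13$, the supremum over $u\in\calU$ satisfies the claim. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}

We have $D>\delta\ge C_4\sigma_e\sqrt{\ell/(2r)}$. So Lemma~\ref{lem:grad} and the choice of $C_4$ give $\|g+\hS\Delta\|_{(3s)}\le14\eta D$.

The new vector is $H_s(x)$, where $x=\theta+\mu g$ and $\mu=r/(3W)\in[1/6,2/3]$. Let $V$ be the union of $S$, the support of $\theta$, and the indices kept by $H_s$. Then $|V|\le3s$ and
\[
(x-\theta^*)_V=(I-\mu\hS_{VV})\Delta_V+\mu(g+\hS\Delta)_V .
\]
By (E1), the eigenvalues of $\mu\hS_{VV}$ lie in $[\alpha/12,1]$. Hence
\[
\|(x-\theta^*)_V\|_2\le(1-\alpha/12+10\eta)D=(1-\alpha/24)D.
\]
Lemma~\ref{lem:ht} bounds the new error by $(1+\alpha/48)(1-\alpha/24)D\le(1-\alpha/48)D$. \qed

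\subsection{Proof of Lemma~\ref{lem:refine}}

Let $\theta^o$ and $\gamma$ be as in (E6). Then $|\theta_j^o|\ge A^2\lambda$ for $j\in S$. The argument of $\mathcal T$ in \eqref{eq:refine} is
\[
x=\theta^o+a+\tfrac23\gamma,\qquad a=(I-\tfrac23\hS)(\theta-\theta^o).
\]
We claim that $|\mathcal T(x)_j-\theta_j^o|\le\frac A{A-1}|a_j|$ for every $j$.
\begin{itemize}
\item Let $j\notin S$. If the entry is set to zero, there is nothing to prove. Otherwise $|x_j|>A\lambda$, so $|a_j|\ge|x_j|-\lambda\ge(1-1/A)|x_j|$.
\item Let $j\in S$, so that $\gamma_j=0$. If the entry is kept, the difference equals $|a_j|$. Otherwise $|x_j|\le A\lambda\le|\theta^o_j|/A$, so $|a_j|\ge(1-1/A)|\theta_j^o|$.
\end{itemize}
Now $A/(A-1)=1+\alpha/48$. Define $V$ as in the previous proof. Then (E1) gives $\|a_V\|_2\le(1-\alpha/3)\|\theta-\theta^o\|_2$. By Lemma~\ref{lem:ht}, one step multiplies the distance to $\theta^o$ by at most
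\[
(1+\alpha/48)^2(1-\alpha/3)\le1-\alpha/4.
\]
The initial distance is at most $2\delta+\sqrt k\lambda=O(\sqrt k\lambda)$, since $\ell\le k\log(ep)$. After $O(\log2k)$ steps it is at most $\lambda$. The claim follows from $\|\theta^o-\theta^*\|_\infty\le\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The plan is to couple the predictor of the outlier with the posterior distribution of the parameter. The $n$ samples will be exchangeable, although the added one has a large loss. Couplings that maximize correlation with a Gaussian vector are studied in general by \citet{jliu2025}. We need only a one-scale version, which we construct directly.

\paragraph{A packing.} We use two forms of the Varshamov--Gilbert bound \citep{rigollet2023}. If $k\le p/8$, there is a set of binary vectors of weight $k$, with pairwise Hamming distances at least $k/2$ and log-cardinality at least $\frac k8\log(1+\frac p{2k})$. If $k>p/8$, we use $2^{k/8}$ or more sign vectors on the first $k$ coordinates, with pairwise Hamming distances at least $k/8$.

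After scaling, for any $a>0$ we obtain a set $\calC$ of vectors with exactly $k$ non-zero entries and norm $a$. Their pairwise distances are at least $a/\sqrt2$, and $\log|\calC|\ge c_0\ell$ for an absolute constant $c_0>0$.

Let $X\sim N(0,I)$, and let $\calA\subseteq\calC$ satisfy $|\calA|\ge|\calC|^{1/2}$. Sudakov's minoration \citep{vershynin2018} bounds $\E\max_{\theta\in\calA}\inner{X}{\theta}$ below by an absolute constant times the minimum distance times $\sqrt{\log|\calA|}$. So this expectation is at least $2c_2a\sqrt\ell$ for an absolute constant $c_2>0$. Choose $a=4c_2^{-1}\sqrt{\rho/\ell}$. The maximum is an $a$-Lipschitz function of $X$, so Gaussian concentration gives, for $\ell$ large,
\begin{equation}\label{eq:sudakov}
\prob\Bigl(\max_{\theta\in\calA}\inner{X}{\theta}<4\sqrt\rho\Bigr)\le e^{-c_2^2\ell/2}\le\frac1{50}.
\end{equation}

\paragraph{The posterior is spread out.} Let the noise have density $\sigma_e^{-1}\cos^2(\pi t/(2\sigma_e))$ on $[-\sigma_e,\sigma_e]$. It is sub-Gaussian with parameter $\sigma_e$, and its Fisher information is $\pi^2/\sigma_e^2$. Draw $\theta$ uniformly from $\calC$. Let $\calD$ consist of $r$ clean samples with parameter $\theta$, and let $\mu_\calD$ be the posterior of $\theta$.

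Each response has the law of $e+aZ$, with $Z\sim N(0,1)$. Writing $\mathsf h$ for differential entropy,
\[
I(\theta;\calD)\le r\bigl(\mathsf h(e+aZ)-\mathsf h(e)\bigr)\le\frac{r\pi^2a^2}{2\sigma_e^2}\le\frac{\log|\calC|}{200}.
\]
The second inequality uses de Bruijn's identity, by which $\frac{d}{dt}\mathsf h(e+\sqrt tZ)$ is half the Fisher information of $e+\sqrt tZ$ \citep{cover2006}. It also uses the fact that convolution does not increase Fisher information. The third inequality holds when $c$ is small.

Let $\calA(\calD)\subseteq\calC$ be any data-dependent list of size at most $|\calC|^{1/2}$. If $\theta$ were independent of $\calD$, it would lie in the list with probability at most $|\calC|^{-1/2}$. The data processing inequality therefore gives, for $\ell$ large,
\begin{equation}\label{eq:fano}
\E\,\mu_\calD(\calA(\calD))\le\frac{I(\theta;\calD)+\log2}{\frac12\log|\calC|}\le\frac1{50}.
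\end{equation}

\paragraph{The coupling.} Fix $\calD$, and let $\Gamma$ be the standard Gaussian measure on $\real^p$. Go through the elements $\theta_1,\theta_2,\dots$ of $\calC$ in order. The set available to $\theta_j$ is
\[
\{x:\inner{x}{\theta_j}\ge4\sqrt\rho\}\setminus(F_1\cup\dots\cup F_{j-1}).
\]
If its measure is at least $\mu_\calD(\theta_j)$, let $F_j$ be a subset of exactly that measure. We obtain it by intersecting with a half-space $\{x_1\le t\}$, which makes the construction measurable in $\calD$. Otherwise let $F_j$ be the whole available set, and put $\theta_j$ on a list $\calA$.

Let $F=\bigcup_jF_j$. If $|\calA|\ge|\calC|^{1/2}$, then $F$ contains the half-spaces of all members of $\calA$, and \eqref{eq:sudakov} gives $\Gamma(F)\ge49/50$. In any case $\Gamma(F)\ge1-\mu_\calD(\calA)$. Applying \eqref{eq:fano} to the list when it is short, we get $\E[1-\Gamma(F)]\le1/25$.

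Couple $\mu_\calD$ with $\Gamma$ by pairing $\theta_j$ with the restriction of $\Gamma$ to $F_j$, and pairing the remaining masses independently. Given $(\theta,\calD)$, draw $X_0$ from the conditional law of this coupling. Then $X_0\sim N(0,I)$ is independent of $\calD$, and
\[
\prob\bigl(\inner{X_0}{\theta}<4\sqrt\rho\bigr)\le1/25.
\]

\paragraph{The outlier.} Draw $\theta'\sim\mu_\calD$, conditionally independent of $(\theta,X_0)$ given $\calD$. Draw fresh noise $e_0$ and put $y_0=\inner{X_0}{\theta'}+e_0$. The pair $(\theta',\calD)$ has the law of $(\theta,\calD)$, and $(X_0,e_0)$ is independent of it. So $\calD$ and $(X_0,y_0)$ together have the law of $n$ clean samples with the common parameter $\theta'$. In particular they are exchangeable.

Insert $(X_0,y_0)$ at a uniformly random position $i_0$. By exchangeability, $i_0$ is independent of the resulting data. Hence every rule satisfies
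\begin{equation}\label{eq:exch}
\prob\bigl(i_0\notin\widehat J\text{ and }|\widehat J|\ge m\bigr)\le1-m/n .
\end{equation}

We have $\inner{X_0}{\theta'}\sim N(0,a^2)$ and $|e_0|\le\sqrt\rho$. So $\prob(|y_0|>2\sqrt\rho)\le1/100$ for $\ell$ large. With probability at least $19/20$, therefore,
\[
f(X_0,y_0,\theta)\ge4\rho\ge\rho+\sigma_e^2,
\]
and \eqref{eq:stronggap} holds with $\theta^*=\theta$. When this fails, the adversary substitutes any valid outlier. The substitution changes the probability in \eqref{eq:exch} by at most $1/20$. The resulting bound holds on average over $\theta$, and hence for some $\theta^*\in\calC$. \qed

\subsection{Proof of Proposition~\ref{prop:lowdeg}}

\paragraph{The instance.} Let $q=\epsilon_0/4$. Take $k$ disjoint blocks of $N=\lfloor p/k\rfloor\ge k$ coordinates. Let $v$ have the entry $k^{-1/2}$ at one uniformly random position in each block, and zeros elsewhere. Put $\theta^*=Rv$.

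For each sample, draw $z\sim N(0,1)$ and set $y=Rz$ and $X=xv+X^\perp$, with $X^\perp\sim N(0,I-vv^T)$ independent of the rest. With probability $1-q$, take $x=z$, which gives a clean sample. Otherwise take
\[
x=x_o:=z-\bigl(z\pm(|z|+1)\bigr)/q,
\]
with an independent uniform sign. Clean samples have loss zero. Outliers have loss at least $R^2/q^2\ge\rho$, so \eqref{eq:stronggap} holds. Also $\E[x\mid z]=0$ and $|x_o|\le(3|z|+1)/q$.

\paragraph{Hermite coefficients.} Let $\phi_j$ be the orthonormal Hermite polynomials, and put $\kappa_j=\E(\E[\phi_j(x)\mid z])^2$. Then $\kappa_0=1$ and $\kappa_1=0$. The identity $\sqrt{j!}\,\phi_j(t)=\E(t+\mathrm iZ)^j$, with $Z\sim N(0,1)$, gives for $j\ge2$
\[
\kappa_j\le2+2q^2\,\E\phi_j(x_o)^2\le2+\frac{2q^2}{j!}\E(x_o^2+Z^2)^j\le q^2(C_6/q^2)^j .
\]
Here $C_6$ is an absolute constant. The last step uses Gaussian moment bounds and $j!\ge(j/e)^j$.

For a multi-index $\beta$ with $|\beta|=j$, we have $\E[\phi_\beta(X)\mid x,v]=\sqrt{j!/\beta!}\,v^\beta\phi_j(x)$. The responses are independent of $v$ and have the same law under $P$ and $Q$. Expand $F$ in the Hermite basis of the predictors. Cauchy--Schwarz and the multinomial theorem give
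\[
\frac{(\E_PF)^2}{\E_QF^2}\le\sum_{d=0}^L\E\inner{v}{v'}^d\sum_{j_1+\dots+j_n=d}\ \prod_{i=1}^n\kappa_{j_i},
\]
where $v'$ is an independent copy of $v$.

\paragraph{Summation.} The variable $k\inner{v}{v'}$ is binomial with parameters $k$ and $1/N$. Its factorial moments are at most $1$, so $\E\inner{v}{v'}^d\le(d/k)^d$.

Since $\kappa_1=0$, a non-zero product has $t\le d/2$ positive indices. There are at most $n^t\binom{d-1}{t-1}$ such products, and each is at most $q^{2t}(C_6/q^2)^d$. The term of degree $d\ge2$ is therefore at most
\[
\Bigl(\frac{2C_6\,d\,\max\{1,q\sqrt n\}}{q^2k}\Bigr)^d\le2^{-d},
\]
by the two hypotheses. The terms of degree $0$ and $1$ equal $1$ and $0$. So the sum is at most $3/2$. \qed

\section{Auxiliary Lemmas and Proofs}

\begin{lemma}\label{lem:good}
Assume A~\ref{ass:eig}. There are constants $\eta_1\in(0,1/4]$, $C_2\ge2$ and $C_1,C_3,C_5,C$, depending only on $\alpha$, such that if $r\ge m$ and $r\ge C\ell$, the following hold together with probability at least $1-1/p$. Here $K=\sqrt{22/\eta_1}$, and all samples are clean.
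\begin{itemize}
\item[(E1)] $\alpha/2\le u^T\hS u\le3/2$ for all $u\in\calU$.
\item[(E2)] $\frac1r\sum_{i\in T}\inner{X_i}{u}^2\le\eta^2$ for all $u\in\calU$ and all $T\subseteq\Mc$ with $|T|\le\eta_1r$.
\item[(E3)] $\frac1r\sum_ie_i^2\le4\sigma_e^2$ and $\|\frac1r\sum_i\psi_{K\sigma_e}(e_i)X_i\|_{(3s)}\le C_1\sigma_e\sqrt{\ell/r}$.
\item[(E4)] With $B=C_2(1+\sqrt{k\ell/m})$, some symmetric $U_0$ satisfies $r\hS\preceq\frac{Br}2I+U_0$ and $\|U_0\|_{\max}\le Br/(6s)$.
\item[(E5)] $\max_i\|X_i\|_{(3s)}^2\le C_3(\ell+\log r)$.
\item[(E6)] Let $\theta^o$ be the least squares estimator supported on $S$, and let $\gamma=\frac1r\sum_i(y_i-\inner{X_i}{\theta^o})X_i$. Then $\gamma_S=0$, and both $\|\theta^o-\theta^*\|_\infty$ and $\|\gamma\|_\infty$ are at most $C_5\sigma_e\sqrt{\log(ep)/r}$.
\end{itemize}
\end{lemma}

\begin{proof}
Implied constants depend only on $\alpha$. Since $\ell\ge\log(ep)$, we can choose the constants so that each of the fewer than ten events below fails with probability at most $1/(10p)$.

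For every set of $\min\{3s,p\}$ coordinates, take a $1/4$-net of the unit sphere on those coordinates. The union $\mathcal N$ of these nets has $\log|\mathcal N|=O(\ell)$. The supremum over $\calU$ of the absolute value of a linear or quadratic form is at most twice its maximum over $\mathcal N$ \citep{vershynin2018}. We also use that a sub-Gaussian variable $\zeta$ with parameter $1$ has $\E\exp(\zeta^2/4)\le\sqrt2$. For a fixed unit vector $u$ and a fixed set $T$, this gives
\begin{equation}\label{eq:chernoff}
\prob\Bigl(\sum_{i\in T}\inner{X_i}{u}^2>t\Bigr)\le2^{|T|/2}e^{-t/4}.
\end{equation}

(E1) For a fixed unit vector $u$, Bernstein's inequality gives $|u^T(\hS-\Sigma)u|\le\alpha/4$ except with probability $2e^{-\Omega(r)}$. Take a union bound over $\mathcal N$, and use A~\ref{ass:eig} and $\Sigma\preceq I$.

(E2) Choose $\eta_1$ so that $\eta_1\log(\sqrt2e/\eta_1)\le\eta^2/16$. There are at most $(e/\eta_1)^{\eta_1r}$ sets $T$. By \eqref{eq:chernoff} with $t=\eta^2r/2$, the failure probability is at most $|\mathcal N|e^{-\eta^2r/16}$.

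(E3) The argument for \eqref{eq:chernoff} shows that the first bound fails with probability at most $(\sqrt2/e)^r$. Condition on noise values that satisfy it. The predictors are independent of the noise and $|\psi_{K\sigma_e}(e_i)|\le|e_i|$. So $\frac1r\sum_i\psi_{K\sigma_e}(e_i)\inner{X_i}{u}$ is sub-Gaussian with parameter $2\sigma_e/\sqrt r$. Take a union bound over $\mathcal N$.

(E4) Suppose first that $p\ge k^{3/2}$, so that $\log(ep)\le3\ell/k$. Bernstein's inequality for the $p^2$ entries gives
\[
\|\hS-\Sigma\|_{\max}=O\bigl(\sqrt{\log(ep)/r}\bigr)=O\bigl(k^{-1}\sqrt{k\ell/r}\bigr).
\]
Take $U_0=r(\hS-\Sigma)$, and use $\Sigma\preceq I$, $s=O(k)$ and $m\le r$.

Suppose next that $p<k^{3/2}$. Apply \eqref{eq:chernoff} on a $1/4$-net of the whole sphere, which has size at most $9^p$. This gives $\|\hS\|_2=O(1+p/r)$. Since $r\ge k$, we have $p/r\le k/\sqrt r\le\sqrt{k\ell/m}$. Take $U_0=0$.

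(E5) Apply the sub-Gaussian tail bound to the $r|\mathcal N|$ variables $\inner{X_i}{u}$.

(E6) The normal equations give $\gamma_S=0$. Condition on a clean design matrix $\mathbf X$ that satisfies (E1), and let $\Pi$ be the projection onto the span of its columns in $S$. Then
\[
(\theta^o-\theta^*)_S=(\mathbf X_S^T\mathbf X_S)^{-1}\mathbf X_S^Te,\qquad\gamma=\tfrac1r\mathbf X^T(I-\Pi)e .
\]
Each coordinate of either vector is sub-Gaussian with parameter at most $\sigma_e\sqrt{2/(\alpha r)}$. Take a union bound over the coordinates.
\end{proof}

The last lemma is a standard property of hard thresholding at an inflated level; compare \citet{jain2014}.

\begin{lemma}\label{lem:ht}
Let $v$ be supported on $S$. Let $V$ contain $S$ and the set $\widehat S$ of indices kept in $H_s(x)$. Then $\|H_s(x)-v\|_2\le(1+\alpha/48)\|(x-v)_V\|_2$.
\end{lemma}

\begin{proof}
The claim is trivial if $s\ge p$. Otherwise $|\widehat S\setminus S|\ge s-k$. Every entry of $x$ in $S\setminus\widehat S$ is no larger in magnitude than every entry in $\widehat S\setminus S$, where $v$ vanishes. Hence
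\[
\|x_{S\setminus\widehat S}\|_2^2\le\frac k{s-k}\|x_{\widehat S\setminus S}\|_2^2\le\Bigl(\frac\alpha{48}\Bigr)^2\|(x-v)_V\|_2^2 .
\]
Now use $H_s(x)-v=(x-v)_{\widehat S\cup S}-x_{S\setminus\widehat S}$ and the triangle inequality.
\end{proof}

\end{document}
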